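# Learnability, the Vapnik–Chervonenkis Dimension, and Corrupted Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample size bounds of Blumer, Ehrenfeucht, Haussler, and Warmuth are replaced by bounds that are tight even when an adversary inspects the sample and rewrites part of it. If $b$ of the $m$ examples may be rewritten, the smallest error that can be guaranteed with confidence $1-\delta$ for classes of Vapnik–Chervonenkis dimension $d$ is shown to be of order

$$\frac1m\Big(d+\ln\frac1\delta+b+\min\Big\{bd,\ \sqrt{bd\ln(em/d)}\Big\}\Big).$$

The case $b=0$ is Hanneke's optimal bound. For error $\epsilon$ and a corrupted fraction $\eta$, the factor $\ln(1/\epsilon)$ in the classical sample size is reduced to $1+(\eta/\epsilon)\ln(1/\epsilon)$. The learning function takes a vote among concepts consistent with random relabelings of the sample, and it succeeds however these concepts are chosen.

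Categories and Subject Descriptors: G.3 **[Probability and Statistics]**; I.2.6 **[Artificial Intelligence]**: Learning—*concept learning*

General Terms: Theory

Additional Key Words and Phrases: Adaptive adversaries, nasty noise, PAC learning, sample complexity, Vapnik–Chervonenkis dimension

## 1. *Introduction*

Blumer, Ehrenfeucht, Haussler, and Warmuth [7, Theorem 2.1] proved that a class of Vapnik–Chervonenkis (VC) dimension $d$ is learned, in the sense of Valiant [26], by any consistent function from $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ examples. Hanneke [14] removed the factor $\ln(1/\epsilon)$ with a particular learning function, meeting the lower bound of [7, 12]. Several other optimal functions are now known [1, 20, 25].

The older bound keeps one advantage. Its proof treats all concepts at once, so it survives when someone who has seen the sample alters a few of the examples. The proofs of the optimal bound rely on independence or exchangeability, which such alterations destroy. In this paper we prove a theorem that contains both results, up to constant factors, and determines the best possible bound between them.

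We use the "nasty noise" model of Bshouty, Eiron, and Kushilevitz [9], with a fixed budget:

(1) A sample of $m$ correctly labeled examples is drawn independently from an unknown distribution.

(2) An adversary who knows the sample, the target, the distribution, and the learning function replaces any $b$ examples by arbitrary labeled points.

(3) The learning function sees only the altered sample. Its error is measured under the original distribution.

Write $K=\ln(em/d)$ and hold $\delta$ fixed. The best earlier upper bounds on the error that we know of are the following two. Minimizing disagreements gives $O((b+dK)/m)$, by [7, Theorem A3.1]. Voting over small subsamples gives $O((b+1)d/m)$, a method developed for targeted poisoning in [13, 15]. The known lower bound is $\Omega((d+b)/m)$ [9, 12, 19]. These bounds can differ by a factor of order $K$.

In Section 2 (Theorem 2.1) we close this gap by improving both sides. The upper bound becomes $O((d+b+\sqrt{bdK})/m)$, and the smaller of this bound and the voting bound is optimal. Consequently, when $\eta=b/m$ is at most a small constant times $\epsilon$,

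$$O\Big(\frac1\epsilon\Big(d+\ln\frac1\delta+\frac{\eta}{\epsilon}\,d\ln\frac1\epsilon\Big)\Big)$$

examples suffice. In particular, the sample size that is optimal for clean data remains sufficient when a fraction of order $\epsilon/\ln(1/\epsilon)$ of the data is adversarial.

Several recent papers study neighboring questions. Larsen, Pabbaraju, and Shetty [21] show that known optimal learners lose their optimality when correctly labeled examples are inserted adaptively. Mehrotra [24] shows that a logarithmic loss is unavoidable when the number of insertions is unrestricted. Blanc and Valiant [6] reduce adaptive adversaries to oblivious ones at a polynomial cost in sample size, and Blanc [5] optimizes the coefficient of $\eta$ in the error using polynomially many examples. For noisy examples that remain independent and identically distributed, the optimal rate is given in [22].

In Section 3 we describe the learning function and state a more general guarantee for it (Theorem 3.1). The proofs of the upper bounds are in the Appendix. Section A1 contains the combinatorial lemmas, Section A2 proves Theorem 3.1, and Section A3 supplies the voting bound in the form we need.

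*Notation.* A concept is identified with its indicator function. We write $[m]=\{1,\dots,m\}$, and $\mathbf E$ denotes expectation. For $f\in\{0,1\}^T$ and $J\subseteq T$, $f_J$ is the restriction of $f$ to $J$, and $\mathcal F_J=\{f_J:f\in\mathcal F\}$. Throughout, $d\ge1$ and $K=\ln(em/d)$. The symbols $\kappa,\kappa',\kappa_0,\kappa_1,\kappa_2$ denote positive absolute constants, which we do not optimize.

## 2. *Learnability from Corrupted Samples*

*Definitions.* The domain $X$ is a countable set or a Borel subset of a Euclidean space. A *concept class* $C$ is a nonempty family of Borel subsets of $X$. Its *VC dimension* is the largest size of a set on which $C$ induces every labeling.

We assume that $C$ is *universally separable*: some countable $C^0\subseteq C$ has every member of $C$ as the pointwise limit of a sequence of its members. This is the standard sufficient condition for measurability in [7, Section A1], and it holds for every class on a countable domain.

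An *example* is an element of $Z=X\times\{0,1\}$. For a hypothesis $h$ let $\mathrm{dis}(h)=\{(x,y)\in Z:h(x)\ne y\}$. The *error* of $h$ under a distribution $P$ on $Z$ is $er(h)=P(\mathrm{dis}(h))$. A target in $C$ and a distribution on $X$ determine such a $P$ in the usual way.

A *$b$-corruption* of $S\in Z^m$ is a sequence obtained by replacing at most $b$ examples of $S$ and then reordering. A function $A$ from $Z^m$ to Borel sets *learns $C$ with parameters* $(m,b,\epsilon,\delta)$ if the following holds for every target in $C$ and every distribution on $X$: outside an event of probability at most $\delta$, a random sample $S$ of size $m$ satisfies $er(A(S'))\le\epsilon$ for all its $b$-corruptions $S'$. Let $\epsilon_C(m,b,\delta)$ be the infimum of the $\epsilon$ for which such an $A$ exists.

*Example 2.1.* Let $C_d$ consist of the subsets of $\{0,1,2,\dots\}$ with at most $d$ elements. Its VC dimension is $d$. An informal calculation for this class suggests the answer.

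Suppose we label a point positive once it has appeared with label 1 at least $t$ times. We may then miss $d$ positive points of probability about $t/m$ each. On the other hand, if there are many negative points whose probability is a small multiple of $K/m$, some will be absent from the sample. The adversary can make $b/t$ of them look positive. The two losses, $td/m$ and $bK/(tm)$, balance at $\sqrt{bdK}/m$.

Our main result says that this balance can be achieved for every class, and that no method does better on $C_d$.

**THEOREM 2.1.** *Let $m\ge d$ and $b\ge0$ be integers, let $0<\delta<1$, and put*

$$\rho=\frac1m\Big(d+\ln\frac1\delta+b+\min\big\{bd,\sqrt{bdK}\big\}\Big).$$

(i) *For every class $C$ of VC dimension $d$, $\ \epsilon_C(m,b,\delta)\le\kappa\rho$.*

(ii) *If $\delta\le1/100$, then $\epsilon_{C_d}(m,b,\delta)\ge\min\{1,\rho\}/\kappa$.*

Part (i) is proved in Section 3 and the Appendix. Here we prove part (ii). Unseen points of probability about $K/m$ are a familiar obstacle for consistent functions [3], and a term of the same shape as $\sqrt{bdK}/m$ occurs in the lower bound of [16] for proper agnostic learning. The next lemma applies to all learning functions.

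**LEMMA 2.2.** *Let $m\ge10^8d$, let $k$ be an integer with $1\le k\le d$, and let $0<t\le K$ and $b\ge10kt$. For every function $A$ there are a target in $C_d$ and a distribution for which one of the following holds.*

(a) *With probability at least $1/4$, $\ er(A(S))\ge td/(2m)$.*

(b) *With probability at least $1/4$, some $b$-corruption $S'$ of $S$ has $er(A(S'))\ge kK/(8m)$.*

PROOF. Put $N=\lfloor m/K\rfloor$, $\Omega=[d+N]$, and

$$\alpha=t/m,\qquad \beta=K/(4m),\qquad \gamma=1-d\alpha-N\beta\ge\tfrac12 .$$

We describe two experiments.

*Experiment 1.* Choose a uniformly random $d$-subset $V$ of $\Omega$ as the target. Give probability $\alpha$ to each point of $V$, probability $\beta$ to each point of $\Omega-V$, and probability $\gamma$ to the point 0. Draw a sample $S'$ of size $m$, and let $U$ be the set of points of $\Omega-V$ that do not occur in it.

The experiment *completes* if $|U|\ge k$. In that case choose $k$-subsets $F\subseteq V$ and $G\subseteq U$ uniformly and independently, and put $c=V-F$.

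*Experiment 2.* Choose disjoint subsets $c,G$ of $\Omega$, of sizes $d-k$ and $k$, uniformly at random. The target is $c$. Give probability $\alpha$ to each point of $c$, zero to the points of $G$, $\beta$ to each of the other $N$ points of $\Omega$, and $\gamma+k\alpha$ to the point 0. Draw a sample $S$ of size $m$.

The experiment completes if at least $k$ of those other $N$ points are absent from $S$. In that case choose a uniformly random $k$-subset $F$ of these absent points. Form $S'$ by treating each occurrence of $(0,0)$ independently: for each $x\in F$ it becomes $(x,1)$ with probability $\alpha/(\gamma+k\alpha)$, and otherwise it is left alone.

The two experiments have the same completed outcomes $(c,F,G,S')$. In both, the three sets are disjoint, the positive examples of $S'$ lie in $c\cup F$, and its negative examples avoid $c\cup F\cup G$. Suppose $S'$ has $m_+$ positive examples, $m_0$ occurrences of 0, and $m_-$ negative examples in $\Omega$, these last on $r$ distinct points. In either experiment the outcome has probability

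$$\binom{d+N}{d}^{-1}\binom dk^{-1}\binom{N-r}{k}^{-1}\alpha^{m_+}\beta^{m_-}\gamma^{m_0}. \tag{1}$$

In Experiment 1, the mean of $|U|$ is

$$\mu=N(1-\beta)^m\ge\frac{m}{2K}e^{-K/2}=\frac{d\sqrt{m/(ed)}}{2K}\ge80d,$$

since $m/d\ge10^8$. Its variance is at most $\mu$, because $(1-2\beta)^m\le(1-\beta)^{2m}$. By Chebyshev's inequality, the experiment fails to complete with probability at most $4/\mu\le1/20$.

Let $h=A(S')$. If $|h\cap V|\le d/2$ with probability at least $1/4$ in Experiment 1, then (a) holds for some $V$.

Otherwise, with probability at least $7/10$ the experiment completes and $|h\cap V|>d/2$. Given such $V$ and $S'$, there is a permutation of $V$ that sends $V-h$ into $h$. It sends each $k$-set having fewer than $k/2$ points in $h$ to one having more than $k/2$. Thus $|h\cap F|\ge k/2$ with conditional probability at least $1/2$.

By (1), Experiment 2 therefore completes with $|h\cap F|\ge k/2$ with probability at least $7/20$. When it does, $er(h)\ge\beta k/2=kK/(8m)$. The expected number of replacements is at most $mk\alpha=kt$, so more than $b$ are made with probability at most $1/10$. Hence (b) holds for some $c$ and $G$. □

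PROOF OF THEOREM 2.1(ii). Write $\epsilon^*=\epsilon_{C_d}(m,b,\delta)$. We treat the terms of $\rho$ separately.

By [7, 12], for $\epsilon\le1/8$ and $\delta\le1/100$, learning $C_d$ without corruption requires at least $\max\{(d-1)/(32\epsilon),\ ((1-\epsilon)/\epsilon)\ln(1/\delta)\}$ examples. This implies

$$m\ge\frac{d+\ln(1/\delta)}{35\epsilon}. \tag{2}$$

Thus $\epsilon^*\ge\min\{1/8,\ (d+\ln(1/\delta))/(35m)\}$, which settles the case $b=0$.

Let $b\ge1$. Give probability $p=\min\{1,b/(2m)\}$ to the point 1 and the rest to the point 0. With probability at least $1/2$ the point 1 occurs at most $b$ times. The sample with all labels 0 is then a $b$-corruption for both of the targets $\varnothing$ and $\{1\}$, and any hypothesis has error at least $p$ for one of them. Hence $\epsilon^*\ge p$. This is essentially the argument of [19].

If $b>dK$ or $m<10^8d$, then $\sqrt{bdK}\le3(b+d)$, and we are done. Otherwise apply Lemma 2.2 with

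$$k=\big\lceil\sqrt{bd/K}\,\big\rceil\le d,\qquad t=\frac b{10k}\le K.$$

We have $kK/8\ge\sqrt{bdK}/8$. Since $k\le2\max\{1,\sqrt{bd/K}\}$, we also have $td/2\ge\min\{bd,\sqrt{bdK}\}/40$. In either alternative of the lemma, $\epsilon^*\ge\min\{bd,\sqrt{bdK}\}/(40m)$. □

For comparison with [7] and [14], we restate the theorem in terms of sample size.

**COROLLARY 2.3.** *Let $0<\epsilon,\delta<1$ and $0\le\eta\le\epsilon/\kappa'$, and put*

$$m^*=\frac1\epsilon\Big(d+\ln\frac1\delta+\frac\eta\epsilon\,d\ln\frac1\epsilon\Big).$$

(a) *For every $m\ge\kappa'm^*$, every class of VC dimension $d$ can be learned with parameters $(m,\lfloor\eta m\rfloor,\epsilon,\delta)$. If $\eta\le\epsilon/(\kappa'd)$, the last term of $m^*$ may be omitted.*

(b) *If $\eta\ge\kappa'\epsilon/d$, $\epsilon\le1/\kappa'$, and $\delta\le1/100$, then $C_d$ cannot be learned with these parameters for any $m<m^*/\kappa'$.*

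PROOF. Let $b=\lfloor\eta m\rfloor$, and take $\kappa'$ sufficiently large in terms of $\kappa$.

For (a), the inequality $\ln(ex)\le x$ gives $K\le\ln(1/\epsilon)+\epsilon m/d$. Hence

$$\frac{bdK}{m^2}\le\frac{\eta d\ln(1/\epsilon)}{m}+\eta\epsilon\le\frac{2\epsilon^2}{\kappa'},$$

and $\rho\le(2/\kappa'+\sqrt{2/\kappa'})\epsilon<\epsilon/\kappa$. For the second assertion use $bd/m\le\eta d$ instead.

For (b), suppose that $m$ examples suffice. By (2) we have $m\ge d$, $K\ge\frac12\ln(1/\epsilon)$, and $\eta m\ge1$, so $b\ge\eta m/2$. Theorem 2.1(ii) gives $\kappa\epsilon\ge\min\{1,\ bd/m,\ \sqrt{bdK}/m\}$. The first two entries exceed $\kappa\epsilon$. Therefore $m\ge\eta d\ln(1/\epsilon)/(4\kappa^2\epsilon^2)$, and together with (2) this gives $m\ge m^*/\kappa'$. □

*Example 2.2.* Unions of at most $d$ intervals have VC dimension $2d$ and include $C_d$. Half-spaces in $2d$ dimensions have VC dimension $2d+1$. They cut out every member of $C_d$ on the points $(j,j^2,\dots,j^{2d})$, since a nonempty set $V$ is selected by the inequality $\prod_{v\in V}(j-v)^2\le0$. Theorem 2.1 thus determines the optimal error for both classes up to constant factors.

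## 3. *Learning by Random Relabeling*

A consistent concept can have large error because the sample leaves it free on unseen points, and an adversary can exploit this freedom. We use up the freedom deliberately. The concept is asked to fit the given labels on one part of the sample and to take random labels on another part. A random labeling usually determines the concept almost everywhere, and the errors it introduces are outvoted.

*Definition.* Let $\lambda>0$, and let $S=((x_1,y_1),\dots,(x_m,y_m))$ be any element of $Z^m$. A *draw* from $S$ is a triple $\omega=(I,J,u)$ generated as follows.

(1) Independently place each $i\in[m]$ in $I$ with probability $1/6$, in $J$ with probability $1/6$, and in neither with probability $2/3$. Put $W=I\cup J$.

(2) Among the distinct vectors $(h(x_i))_{i\in W}$, $h\in C$, choose $u$ with probability proportional to $e^{-\lambda\ell(u)}$, where $\ell(u)=|\{i\in I:u_i\ne y_i\}|$.

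Let $\pi_S$ be the distribution of the draw. The *cell* of $\omega$ is the set of $h\in C$ with $h(x_i)=u_i$ for all $i\in W$.

Choose, in any manner, one concept $h_\omega$ from the cell of each possible draw. The hypothesis

$$\hat h=\big\{x\in X:\ \pi_S\{\omega:x\in h_\omega\}\ge\tfrac12\big\}$$

is called a *$\lambda$-vote* on $S$.

Step (2) is the exponential mechanism of McSherry and Talwar [23]. It has been applied to the labelings of a subsample in private learning [4], and with averaging over subsamples in stable prediction [11]. What is new here is the estimate on the diameter of the chosen cell (Lemma A2.1) and its use in removing the logarithm. Our analysis of the vote through pairs of voters follows the second-moment approach of [2]; see also [20, 25].

**THEOREM 3.1.** *Let $C$ have VC dimension $d\le m$, and let $\lambda>0$ and $0<\delta<1$. Let $S=(z_1,\dots,z_m)$ consist of independent examples with distributions $P_1,\dots,P_m$ on $Z$, and measure error under $P=\frac1m\sum_iP_i$. Let $M$ be the least number of examples of $S$ misclassified by a concept in $C$. With probability at least $1-\delta$, for every $b\ge0$, every $b$-corruption $S'$ of $S$, and every $\lambda$-vote $\hat h$ on $S'$,*

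$$er(\hat h)\le\frac{\kappa_1}{m}\Big(M+d+\ln\frac1\delta+(1+\lambda)b+\frac{dK}{\lambda}\Big).$$

The proof is in Section A2.

PROOF OF THEOREM 2.1(i). Here $M=0$. If $b=0$, take $\lambda=K$ in Theorem 3.1. If $b\ge1$ and $\sqrt{bdK}\le bd$, take $\lambda=\sqrt{dK/b}$. In the remaining case use Proposition A3.1. □

Theorem 3.1 has three further consequences.

First, even for $b=0$ it restores a feature of [7, Theorem 2.1]: the choice of consistent concepts is immaterial. They may be selected by someone who knows the whole sample, the target, and the distribution. The voting rules of [14, 20, 25] do not permit this, since such a person could return the same poor consistent concept for every subsample.

Second, with $b=0$ and $\lambda=K$, noise that leaves the examples independent costs only $O(M/m)$. The square-root term in Theorem 2.1 is therefore due to the adversary's seeing the sample.

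Third, the trade-off in $\lambda$ is itself optimal. Let $\lambda\ge1$, $t=K/\lambda$, $m\ge10^8d$, and $10t\le b\le10td$, and apply Lemma 2.2 with $k=\lfloor b/(10t)\rfloor$. Every learning function for $C_d$ then incurs, with probability at least $1/4$ on some problem, either error at least $dK/(2\lambda m)$ without corruption or error at least $\lambda b/(160m)$ with $b$ corruptions. Taking $t$ to be a large constant and $b=d$ shows that, for large $d$ and $K$, no single function attains Theorem 2.1(i) for all budgets at once.

## 4. *Summary, Open Problems, and Further Research*

We have determined, up to absolute constants, the worst-case error of learning a class of VC dimension $d$ from a sample with $b$ adaptively corrupted examples. The logarithmic factor of [7] enters the sample size in proportion to $\eta/\epsilon$, and it disappears when $\eta$ is at most of order $\epsilon/\min\{d,\ln(1/\epsilon)\}$. Our constants are large, and the learning function is not computationally efficient. The following questions remain.

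(1) Can the bound be attained in polynomial time, given an oracle that minimizes disagreements over $C$?

(2) Which classes require the square-root term? Theorem 2.1(ii) concerns the worst class of each dimension.

(3) For stochastic targets, Theorem 3.1 loses a constant factor on the error of the best concept. What is the optimal excess error under adaptive corruption? For $b=0$ the answer is in [22].

## *Appendix A*

### A1. *Random Restrictions of a Class of Finite VC Dimension*

In this section $T$ is a finite set and $\mathcal F\subseteq\{0,1\}^T$ is nonempty, with VC dimension at most $d$. We use three standard facts.

**PROPOSITION A1.1.**

(i) [7, Proposition A2.1] *If $|T|\le m$ and $d\le m$, then $|\mathcal F|\le(em/d)^d=e^{dK}$.*

(ii) [18] *At most $d|\mathcal F|$ unordered pairs of members of $\mathcal F$ differ in exactly one coordinate.*

(iii) *If $a\in\mathbf R^T$ and the $\xi_i$ are independent random variables in $[-1,1]$ with mean zero, then*

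$$\mathbf E\max_{f\in\mathcal F}\sum_{i\in T}\xi_ia_if_i\le\sqrt{\kappa_0d}\;\|a\|_2 .$$

Part (iii) is Dudley's entropy bound [8, Chapter 13] combined with Haussler's packing bound [17]. Under the probability weights $a_i^2/\|a\|_2^2$, the latter bounds the $L_2$ covering number of $\mathcal F$ at radius $r\le1$ by $e(d+1)(2e/r^2)^d$. The entropy integral is therefore $O(\sqrt d)$.

**LEMMA A1.1.** *Let $I$ contain each element of $T$ independently with probability $p>0$. Let $f$ be a random member of $\mathcal F$, depending on $I$ in any way. Put $q_i=\mathbf Ef_i$ and $s=\mathbf E\sum_{i\in I}f_i$. Then*

$$\sum_{i\in T}q_i^2\le\frac{\kappa_0d}{p^2}+\frac{2s}{p}.$$

PROOF. Let $\xi_i=p-1$ for $i\in I$ and $\xi_i=p$ otherwise. By Proposition A1.1(iii),

$$p\|q\|_2^2=\mathbf E\sum_{i\in T}\xi_iq_if_i+\mathbf E\sum_{i\in I}q_if_i\le\sqrt{\kappa_0d}\,\|q\|_2+s\le\frac p2\|q\|_2^2+\frac{\kappa_0d}{2p}+s.\qquad\square$$

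In the next two lemmas, $J$ contains each element of $T$ independently with probability $1/5$.

**LEMMA A1.2.** $\ \mathbf E\big(|\mathcal F|/|\mathcal F_J|\big)\le25^d$.

PROOF. Let $n=|T|$, and delete the coordinates in uniformly random order. Suppose $j$ coordinates remain and the restricted family is $\mathcal G$. Deleting coordinate $i$ leaves $|\mathcal G|-n_i$ vectors, where $n_i$ counts the pairs that differ only at $i$. Since $n_i\le|\mathcal G|/2$,

$$\frac{|\mathcal G|}{|\mathcal G|-n_i}\le1+\frac{2n_i}{|\mathcal G|}.$$

By Proposition A1.1(ii), the average of the right side over the remaining coordinates is at most $1+2d/j$. Hence

$$\mathbf E\Big(\frac{|\mathcal F|}{|\mathcal F_J|}\ \Big|\ |J|=k\Big)\le\prod_{j=k+1}^n\frac{j+2d}{j}=\binom{n+2d}{k+2d}\Big/\binom nk .$$

Averaging over $k$ gives at most $\sum_{k=0}^n\binom{n+2d}{k+2d}(1/5)^k(4/5)^{n-k}$. This is at most $5^{2d}$ by the binomial theorem. □

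*Definition.* For $u\in\mathcal F_J$, let $\mathrm{diam}(u)$ be the largest Hamming distance between two members of $\mathcal F$ that restrict to $u$.

The following lemma says that few restrictions have large diameter. It resembles the exponential decay estimates of geometric random sampling [10], but it requires only a bound on the VC dimension.

**LEMMA A1.3.** $\ \mathbf E\sum_{u\in\mathcal F_J}e^{\mathrm{diam}(u)/240}\le e^{4\kappa_0d}\,|\mathcal F|$.

PROOF. For $g\in\mathcal F$ and $H\subseteq T$, let $g^H$ be the lexicographically first member of $\mathcal F$ that agrees with $g$ on $H$. Let $q_i(g,J)$ be the fraction of subsets $H\subseteq J$ for which $g^H_i\ne g_i$, and put

$$Y(g,J)=\sum_{i\in T}q_i(g,J)^2 .$$

Take the coordinatewise majority of the vectors $g^H$, $H\subseteq J$, breaking ties toward 1. This vector depends only on $J$ and $g_J$. It can differ from $g$ only where $q_i\ge1/2$, and so in at most $4Y(g,J)$ coordinates. By the triangle inequality,

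$$\mathrm{diam}(u)\le8\max\{Y(g,J):g\in\mathcal F,\ g_J=u\}.$$

Thus the sum in the lemma is at most $\sum_{g\in\mathcal F}e^{Y(g,J)/30}$. It suffices to prove $\mathbf Ee^{Y(g,J)/30}\le e^{4\kappa_0d}$ for each fixed $g$.

Given $J$, choose two subsets $H_1,H_2\subseteq J$ uniformly and independently. Let $Q$ be the set of coordinates at which both $g^{H_1}$ and $g^{H_2}$ differ from $g$. This set is determined by $H_1,H_2$ and is disjoint from both. Conditionally on $H_1,H_2$, the coordinates outside $H_1\cup H_2$ belong to $J$ independently, each with probability

$$\frac{1/20}{1/20+4/5}=\frac1{17}.$$

Since $e^{1/30}\big(1-(1-e^{-1})/17\big)\le1$, it follows that $\mathbf E\exp(|Q|/30-|Q\cap J|)\le1$.

Now condition on $J$ instead. Then $|Q|$ has mean $Y(g,J)$, and $|Q\cap J|$ has mean $\sum_{i\in J}q_i(g,J)^2$. The latter is at most $4\kappa_0d$. This is Lemma A1.1 on the index set $J$, with $p=1/2$ and $s=0$, applied to the vectors of disagreement with $g$, which form a family of VC dimension at most $d$. Jensen's inequality gives $\mathbf E\exp(Y(g,J)/30-4\kappa_0d)\le1$. □

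### A2. *Proof of Theorem 3.1*

We first study draws from the uncorrupted sample, and then transfer the result to all its corruptions. Put $\theta=1/480$ and $\kappa_2=2\kappa_0+\ln5$.

*Definition.* For a draw $\omega$ from $S$, let $D(\omega)$ be the largest number of positions $i\in[m]$ at which two concepts in the cell of $\omega$ disagree on $x_i$.

**LEMMA A2.1.** *For every $S\in Z^m$ and every $\lambda>0$, $\ \mathbf E_{\omega\sim\pi_S}\,e^{\theta D(\omega)}\le e^{\kappa_2d}$.*

PROOF. Condition on $I$ and put $T=[m]-I$. Then $J$ contains each element of $T$ independently with probability $1/5$.

For each labeling $v$ that $C$ induces on the positions in $I$, let $w_v=e^{-\lambda\ell(v)}$. Let $\mathcal F^v\subseteq\{0,1\}^T$ consist of the labelings induced on $T$ by the concepts that induce $v$ on $I$. Each $\mathcal F^v$ has VC dimension at most $d$. Define

$$\Sigma=\sum_vw_v|\mathcal F^v|,\qquad \Sigma_J=\sum_vw_v|\mathcal F^v_J|,\qquad \Sigma_J^*=\sum_vw_v\sum_{u\in\mathcal F^v_J}e^{2\theta\,\mathrm{diam}(u)},$$

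where each diameter is taken within $\mathcal F^v$.

Given $I$ and $J$, the mean of $e^{2\theta D}$ is $\Sigma_J^*/\Sigma_J$, so the mean of $e^{\theta D}$ is at most the square root of this ratio. Lemma A1.3 gives $\mathbf E(\Sigma_J^*/\Sigma)\le e^{4\kappa_0d}$. By the convexity of $x\mapsto1/x$ and Lemma A1.2,

$$\mathbf E\frac{\Sigma}{\Sigma_J}\le\sum_v\frac{w_v|\mathcal F^v|}{\Sigma}\,\mathbf E\frac{|\mathcal F^v|}{|\mathcal F^v_J|}\le25^d .$$

The Cauchy–Schwarz inequality now gives $\mathbf E\sqrt{\Sigma_J^*/\Sigma_J}\le e^{2\kappa_0d}\,5^d$. □

*Definition.* Let $\omega_1,\omega_2$ be draws from $S$, using the sets of positions $W_1,W_2$, and put $R=[m]-(W_1\cup W_2)$. For a Borel set $Q\subseteq Z$ let

$$\Delta_R(Q)=\frac12\sum_{i\in R}P_i(Q)-|\{i\in R:z_i\in Q\}| .$$

Let $\Gamma(S,\omega_1,\omega_2)$ be the supremum of $\Delta_R(\mathrm{dis}(h_1)\cap\mathrm{dis}(h_2))$ over all $h_1$ and $h_2$ in the cells of $\omega_1$ and $\omega_2$, respectively.

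The classes $C$ and $C^0$ induce the same labelings on every finite set. By bounded convergence, restricting the suprema in this section to $C^0$ does not change them. All the random variables below are therefore measurable.

**LEMMA A2.2.** *Let $S$ be random as in Theorem 3.1, and, given $S$, let $\omega_1,\omega_2$ be independent draws from it. Then $\mathbf Ee^{\theta\Gamma/5}\le e^{\kappa_2d}$.*

PROOF. Fix an enumeration of $C^0$, and let $g_j$ be its first member in the cell of $\omega_j$. Put

$$\Gamma_0=\Delta_R(\mathrm{dis}(g_1)\cap\mathrm{dis}(g_2)),\qquad D_j=D(\omega_j),\qquad \bar D_j=\sup_h\sum_{i\notin W_j}P_i\{(x,y):h(x)\ne g_j(x)\},$$

where $h$ ranges over the cell of $\omega_j$. Replacing $h_j$ by $g_j$ changes $\mathrm{dis}(h_1)\cap\mathrm{dis}(h_2)$ only where these two concepts disagree. Hence

$$\Gamma\le\Gamma_0+D_1+D_2+\bar D_1+\bar D_2. \tag{3}$$

The probability $\pi_S(\omega_j)$ depends on $S$ only through the examples in positions $W_j$. Condition on $\omega_1$, $\omega_2$, and the examples in $W_1\cup W_2$. Then $g_1$ and $g_2$ are fixed, while the $z_i$, $i\in R$, are still independent with distributions $P_i$. Since $e^{p/2}(1-(1-e^{-1})p)\le1$ for $0\le p\le1$, we obtain $\mathbf Ee^{\Gamma_0}\le1$. Hence $\mathbf Ee^{\theta\Gamma_0}\le1$.

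Next condition only on $\omega_j$ and the examples in $W_j$. This fixes the cell and $g_j$, and leaves the distribution of the other examples unchanged. For each $h$ in the cell, the sum in the definition of $\bar D_j$ is the conditional mean of the number of positions at which $h$ and $g_j$ disagree. So $\bar D_j$ is at most the conditional mean of $D_j$. By Jensen's inequality and Lemma A2.1,

$$\mathbf Ee^{\theta\bar D_j}\le\mathbf Ee^{\theta D_j}\le e^{\kappa_2d}.$$

By (3) and convexity, $e^{\theta\Gamma/5}$ is at most the average of the five exponentials whose means we have just bounded. □

**LEMMA A2.3.** *Let $S,S'\in Z^m$ differ in at most $b$ positions. For each draw $\omega'=(I,J,u')$ from $S'$, let $h_{\omega'}$ be any concept in its cell. Define a draw from $S$ by*

$$\phi(\omega')=\big(I,\ J,\ (h_{\omega'}(x_i))_{i\in I\cup J}\big),$$

*where the $x_i$ are the points of $S$. Then for every draw $\omega$ from $S$,*

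$$\pi_{S'}(\phi^{-1}(\omega))\le(2e^\lambda)^{2b}\,\pi_S(\omega).$$

PROOF. The distribution of $(I,J)$ is the same for both samples, so fix $I$ and $J$. Write $w$ and $w'$ for the unnormalized weights of labelings under $S$ and $S'$, and $\sigma$ and $\sigma'$ for their totals.

If $\phi$ takes $u'$ to $u$, these vectors agree at every unaltered position. Thus $u$ has at most $2^b$ preimages, and each has $w'(u')\le e^{\lambda b}w(u)$. Their total weight is at most $(2e^\lambda)^bw(u)$.

Summing over $u$ gives $\sigma'\le(2e^\lambda)^b\sigma$. The same argument with the samples exchanged, using any choice of concepts from the cells, gives $\sigma\le(2e^\lambda)^b\sigma'$. Dividing the total weight of the preimages by $\sigma'$ proves the lemma. □

PROOF OF THEOREM 3.1. By Lemma A2.2 and Markov's inequality, with probability at least $1-\delta$ the sample $S$ satisfies

$$\mathbf E_{\omega_1,\omega_2\sim\pi_S}\,e^{\theta\Gamma(S,\omega_1,\omega_2)/5}\le e^{\kappa_2d}/\delta. \tag{4}$$

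This event involves no corruption and no choice of voters. Fix an $S$ that satisfies it, a $b$-corruption $S'$, and a $\lambda$-vote $\hat h$ on $S'$ with voters $h_{\omega'}$. Reordering a sample does not change its set of $\lambda$-votes, so we may assume that $S$ and $S'$ differ in at most $b$ positions.

From now on, probabilities refer only to two independent draws $\omega'_1,\omega'_2$ from $S'$, with sets of positions $W_j=I_j\cup J_j$. Write

$$h_j=h_{\omega_j'},\qquad Q=\mathrm{dis}(h_1)\cap\mathrm{dis}(h_2),\qquad R=[m]-(W_1\cup W_2).$$

The concept $h_j$ lies in the cell of the draw $\phi(\omega'_j)$ from $S$, so $\Delta_R(Q)\le\Gamma(S,\phi(\omega_1'),\phi(\omega_2'))$. Applying Lemma A2.3 to both draws and using (4),

$$\mathbf Ee^{\theta\Delta_R(Q)/5}\le(2e^\lambda)^{4b}e^{\kappa_2d}/\delta .$$

By Jensen's inequality,

$$\mathbf E\,\Delta_R(Q)\le2400\Big(\kappa_2d+\ln\frac1\delta+4(1+\lambda)b\Big). \tag{5}$$

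We now estimate the two terms of $\Delta_R(Q)$.

If $z\in\mathrm{dis}(\hat h)$, then $z\in\mathrm{dis}(h_1)$ with probability at least $1/2$. Each position lies in $W_1$ with probability $1/3$. Thus $\Pr(z\in\mathrm{dis}(h_1),\ i\notin W_1)\ge1/6$ for every such $z$ and every $i$. Since the draws are independent,

$$\mathbf E\sum_{i\in R}P_i(Q)=\sum_{i=1}^m\int\Pr\big(z\in\mathrm{dis}(h_1),\ i\notin W_1\big)^2\,dP_i(z)\ge\frac m{36}\,er(\hat h). \tag{6}$$

For the other term, let $q_i=\Pr(z_i\in\mathrm{dis}(h_1))$ and $s=\mathbf E|\{i\in I_1:z_i\in\mathrm{dis}(h_1)\}|$. The vectors that record which examples of $S$ a concept misclassifies form a family of VC dimension at most $d$. Lemma A1.1 with $p=1/6$ gives

$$\mathbf E|\{i\in R:z_i\in Q\}|\le\sum_{i=1}^mq_i^2\le36\kappa_0d+12s. \tag{7}$$

It remains to bound $s$. Condition on $I_1$ and $J_1$. Let $\ell'$ be the function $\ell$ computed from $S'$, and let $\sigma'$ be the total weight of the labelings. Some concept misclassifies at most $M+b$ examples of $S'$, so $\ln\sigma'\ge-\lambda(M+b)$. The entropy of the chosen labeling equals $\lambda\,\mathbf E\ell'+\ln\sigma'$, and it is at most $dK$ by Proposition A1.1(i). Hence $\mathbf E\ell'\le M+b+dK/\lambda$. Passing from $S'$ back to $S$ adds at most $b$ mistakes, so

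$$s\le M+2b+\frac{dK}\lambda. \tag{8}$$

Combining (5)–(8),

$$\frac m{72}\,er(\hat h)\le36\kappa_0d+12\Big(M+2b+\frac{dK}\lambda\Big)+2400\Big(\kappa_2d+\ln\frac1\delta+4(1+\lambda)b\Big).\qquad\square$$

### A3. *Voting over Small Subsamples*

When $bd<K$, a simpler method is better: vote over subsamples so small that most of them miss the corrupted examples. This method is known [13, 15]. We include a proof because we need the term $\ln(1/\delta)$ without a factor of $b$.

**PROPOSITION A3.1.** *If $C$ has VC dimension $d$ and $b\ge1$, then*

$$\epsilon_C(m,b,\delta)\le\frac{16\kappa_1}{m}\Big(8bd+\ln\frac1\delta\Big).$$

PROOF. We may assume that $\kappa_1\ge1$. We may also assume that $m\ge8bd$, since otherwise the bound exceeds 1. Let $r=\lfloor m/(4b)\rfloor$, so that $r\ge d$ and $4br\ge m/2$.

On $Z^r$ let $A_0$ be the $\lambda$-vote with $\lambda=1+\ln(r/d)$ that takes the first member of $C^0$ from each cell. By Theorem 3.1 with $M=b=0$, its error on a clean sample exceeds $\kappa_1(2d+t)/r$ with probability at most $e^{-t}$, for every $t>0$. Integrating this tail bound,

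$$\mathbf E\exp\Big(\frac{r}{2\kappa_1}\,er(A_0)\Big)\le2e^d .$$

On input $S'$, return the majority vote of the hypotheses $A_0(S'_\tau)$, where $\tau$ runs over all sequences of $r$ distinct positions. This vote does not depend on the order of $S'$. At most a fraction $br/m\le1/4$ of the sequences meet an altered position. Wherever the vote errs, at least a quarter of the hypotheses $A_0(S_\tau)$ computed from the clean sample must therefore err. So for every $b$-corruption the error is at most $4Y$, where $Y$ is the average of $er(A_0(S_\tau))$ over $\tau$.

The variable $Y$ is also the average, over all permutations of $[m]$, of the mean error of $A_0$ on the first $4b$ disjoint blocks of length $r$. For each permutation these blocks are independent. By convexity,

$$\mathbf E\exp\Big(\frac{4br}{2\kappa_1}Y\Big)\le(2e^d)^{4b}\le e^{8bd}.$$

Markov's inequality gives $Y\le(4\kappa_1/m)(8bd+\ln(1/\delta))$ with probability at least $1-\delta$. □
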